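# Gaming Helps Computationally: Re-Training a Linear Model Finds the Meaningful Variables of Nonlinear Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner who repeatedly fits a linear model to agents who invest in their features to raise their scores. Bechavod, Ligett, Wu and Ziani showed that when the label is linear, such investments can help identify the meaningful variables. We let the label be an arbitrary function of $k$ out of $d$ binary features. Without strategic agents this is the junta problem, which is believed to require time $d^{\Omega(k)}$. We prove that least-squares re-training, with no randomization and no exploration rule, comes to place its $k$ largest weights on exactly the meaningful variables. If agents can afford to invest in a constant fraction of the features, this takes $2^{O(k)}\log d$ agents and time $2^{O(k)}d\log^2 d$. The guarantee holds for most cost vectors, and for all bounded ones when the label is a noisy parity. For a general budget $B$, our upper and lower bounds show that gaming in effect reduces the dimension of the problem from $d$ to $d/B$.

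## 1 Introduction

People who are scored by a model adapt to it, and the model is later re-trained on the adapted population. Bechavod, Ligett, Wu and Ziani [2] proposed that this loop can work in the learner's favor. An investment in a feature tests whether that feature is *meaningful*, in the sense that changing it changes the label. They proved this for linear labels, with a learner who breaks ties so as to steer agents toward untested features, and asked what happens in richer settings.

For linear labels, meaningful variables are hard to identify only when the features are collinear or confounded. Nonlinear labels present a different obstacle. Success in college might depend on a combination of traits, none of which is correlated with success by itself. Regression on historical data then shows nothing, and searching over combinations is expensive. Finding the $k$ variables that determine a label, among $d$ independent unbiased bits, is the *junta problem* [4, 18]. Every known algorithm for it takes time $d^{\Omega(k)}$.

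We show that gaming overcomes this obstacle, even for a learner who only ever runs linear regression. Two effects combine.

First, a regression on a finite sample gives every feature a small accidental weight, and agents spend their budgets on the largest weights. Most of this spending is pure gaming. Occasionally it lands on a group of features that interact.

Second, once the population has moved in every feature of such a group, each of them becomes correlated with the label. The next regression weights them heavily, so agents keep investing in them. The rest of the budget continues to wander, until all meaningful variables have been caught.

The speed of this process depends on the agents' budget $B$ and on the *leap* $\ell\le k$ of the label [1], which is the number of variables that must be discovered together. We prove the following.

* **Recovery (Theorem 5.1).** From any initial model, re-training separates the meaningful variables from the others after about $k\,(Cd/B)^{\kappa\ell}$ epochs. The constant $\kappa$ can be taken close to $1$ when investments have small and similar effects.
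* **A limit for all algorithms (Theorem 6.1).** Any learner who faces agents of budget $B$ can be simulated from non-strategic data in dimension about $d/B$.
* **A limit for all scoring rules (Theorem 6.2).** Even with full control over how agents change $B$ features, a statistical query learner has complexity at least $(d/B)^{\ell}$, up to logarithmic factors for fixed $k$. Without gaming the complexity is $\Theta(d^{\ell})$ [13].

The ability to choose the input distribution is known to make juntas easy. Here nobody chooses it with learning in mind: the learner deterministically fits a misspecified model, and the agents are myopic and selfish.

## 2 Related Work

Early work on strategic classification treats adaptation as a threat to accuracy [11]. A second line of work asks how to reward real improvement [15], which in general requires causal knowledge [17]. Closest to us are papers that extract such knowledge from the agents' responses. Besides [2], Shavit, Edelman and Axelrod [21] post a designed sequence of models, and Harris et al. [12] use the posted models as instruments. All three assume a linear label, and the benefit they establish is statistical. Our learner performs repeated risk minimization in the sense of Perdomo et al. [20]. Hardt [10] studies the limits of repeated least squares when the posted model enters the conditional mean of the label. We know of no earlier result in which re-training on strategic agents overcomes a computational barrier.

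For juntas on uniform data, Valiant [23] achieves time roughly $d^{0.6k}$. Abbe, Boix-Adserà and Misiakiewicz [1] introduced the leap, and Joshi, Misiakiewicz and Srebro [13] characterize statistical query complexity in terms of it. The problem becomes tractable if the learner chooses the input distribution [5, 16] or observes a random walk [6, 8]. It is also tractable if every coordinate receives an independent random bias, as shown by Kalai, Samorodnitsky and Teng [14] and, for neural networks, by Cornacchia, Mikulincer and Mossel [7].

From this literature we take the observation that bias turns interactions into linear correlations. Our Lemma 4.2 is a version of the anti-concentration lemma of [14]. The idea that a random set of coordinates may cover a parity by luck appears in [9]. In those works the helpful randomness is supplied from outside. In ours, only $B$ coordinates can be biased, and they are selected by a feedback loop that depends on the unknown label. The main work is to show that this loop explores at nearly the rate of uniform sampling, from every state.

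## 3 Model

An agent has features $x\in\{-1,1\}^d$ and a label $y\in\{-1,1\}$, with $\mathbb E[y\mid x]=f(x)$. The function $f$ is unknown, and the label may be noisy or noiseless. We identify $f$ with its multilinear expansion
$$f(x)=\sum_{M\subseteq[d]}\hat f(M)\,x^M,\qquad x^M=\prod_{j\in M}x(j),$$
and let $\mathcal M$ be the family of nonempty sets $M$ with $\hat f(M)\neq0$.

**Meaningful features.** A feature is *meaningful* if $f$ depends on it. The set of meaningful features is $S=\bigcup_{M\in\mathcal M}M$, and $k=|S|\ge1$. For linear $f$ this is the definition of [2]. The *leap* of $f$ is
$$\ell=\max_{J\subsetneq S}\ \min_{M\in\mathcal M,\ M\not\subseteq J}|M\setminus J|.$$

**Agents' responses.** Each feature is a binary outcome, such as passing a test, and without investment it is a fair coin. Before the outcomes are realized, the agent chooses an investment $\Delta\in\mathbb R^d$. His features are then independent with means $\Delta(j)$. Investments are real, so the label is generated from these realized features.

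Feature $j$ has an *efficacy* $p_j\in[a,b]$, where $0<a\le b\le1/2$ are constants. Its mean can be moved by at most $p_j$, at a cost of $1/p_j$ per unit. Given an integer budget $B$ and a posted model $\hat\beta$, the agent maximizes his expected score:
$$\max_\Delta\ \hat\beta^\top\Delta\qquad\text{s.t.}\qquad\sum_j\frac{|\Delta(j)|}{p_j}\le B,\qquad|\Delta(j)|\le p_j\ \text{ for all }j.$$
This is the linear-cost program of [2], with a cap on each feature. For $B=1$ it gives their single-feature response.

The program is solved by investing fully in the $B$ features with the largest $p_j|\hat\beta(j)|$. Agents therefore play a *profile*, meaning a vector with $\Delta(j)\in\{0,\pm p_j\}$ for all $j$. We write $R$ for its support. All agents in an epoch use the same optimal profile. Subject to this, ties may be broken by any rule that depends only on the past.

**Natural learner dynamics.** The learner uses no knowledge of $f$, $p$ or $B$ in fitting her model. She has an epoch size $n$ and any ridge parameter $\lambda\ge0$.

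> **Algorithm 1: Least-squares re-training.**
> Start from any $\hat\beta_0$. In epoch $E=1,2,\dots$:
> 1. A new group of $n$ agents responds to $\hat\beta_{E-1}$. The learner observes their features and labels $(x_t,y_t)_{t\le n}$.
> 2. The learner posts the $\hat\beta_E$ that minimizes $\min_{c\in\mathbb R}\sum_{t\le n}(y_t-c-\beta^\top x_t)^2+\lambda\|\beta\|_2^2$. If there are several minimizers, she takes the one of least norm.

Unlike the learner of [2], she uses only the latest epoch.

**Exposed features.** A set $R$ *exposes* feature $i$ if some $M\in\mathcal M$ satisfies $i\in M$ and $M\setminus\{i\}\subseteq R$. Only meaningful features can be exposed. If the support of $\Delta$ does not expose $i$, then $\partial_if(\Delta)=0$. The *margin* of the instance is
$$\gamma=\min\big\{|\partial_if(\Delta)|:\ \Delta\text{ is a profile whose support exposes }i\big\}\le1.$$

**Examples.**

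*Example 3.1 (Noisy parity).* Let $f=(1-2\nu)x^S$, where $\nu<1/2$ is the noise rate. A meaningful feature is uncorrelated with the label unless agents invest in all $k-1$ others. Here $\ell=k$, and $\gamma\ge(1-2\nu)a^{k-1}$ for every $p$.

*Example 3.2 (Staircase).* Let $f=\frac1k\big(x(1)+x(1)x(2)+\dots+x(1)\cdots x(k)\big)$. Feature $1$ is always exposed, investing in it exposes feature $2$, and so on. Here $\ell=1$.

*Example 3.3 (Cancellation).* Let the label be $x(1)$ if $x(3)=1$, and $x(2)$ otherwise. Then $\partial_3f(\Delta)=(\Delta(1)-\Delta(2))/2$. If $p_1=p_2$ and agents raise both features, then moving feature $3$ has no effect on the expected label, so $\gamma=0$. Lemma 4.2 shows that such coincidences are rare.

## 4 Recovery Guarantees for Exposed Features

We first describe what a single epoch reveals. Throughout Sections 4 and 5 we fix a constant
$$\kappa>\kappa_0:=\Big(\frac{b}{a(1-b)}\Big)^2.$$
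Constants $c,C$ and those in $O(\cdot)$ may depend on $a,b,\kappa$. In our guarantees for Algorithm 1 we assume that $\gamma>0$, $2k\le B\le d$, $\delta\in(0,1/2)$, and
$$(2^k/\gamma)^{C}\log(d/\delta)\ \le\ n\ \le\ d^{1/3}\tag{1}$$
for a sufficiently large $C$. An epoch thus contains far fewer agents than there are features.

**Theorem 4.1 (Exposed Features Receive the Largest Weights).** *Suppose the agents of an epoch play a profile with support $R$, and let $\hat\beta$ be the model fitted to them. With probability at least $1-8d\,e^{-c\gamma^2n}$,*
$$|\hat\beta(i)|>\frac{10\,b}{a}\,|\hat\beta(j)|$$
*for every $i$ that $R$ exposes and every $j$ that it does not. In that case the next epoch's agents invest in every feature exposed by $R$.*

*Proof sketch.* The non-meaningful features make the Gram matrix of the agents nearly a multiple of the identity. Hence $\hat\beta(j)$ is nearly proportional to the empirical covariance of $x(j)$ and $y$. The true covariance is $(1-\Delta(j)^2)\,\partial_jf(\Delta)$. Appendix A has the details. ∎

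The margin is typically only singly exponential in $k$.

**Lemma 4.2.** *Let $\theta=\min_{M\in\mathcal M}|\hat f(M)|$. If the $p_j$ are independent and uniform on $[a,b]$, with $a<b$, then with probability at least $1-\delta$,*
$$\gamma\ge\theta\,\delta^2\Big(\frac{b-a}{288}\Big)^k.$$

The proof is in Appendix A.3. The efficacies do not affect non-strategic data, so drawing them at random leaves the non-strategic problem as hard as before.

## 5 Exploration via Gaming

Theorem 4.1 says nothing when no feature is exposed, as is typical at the start of Example 3.1. Our main result is that the dynamics leave such states unaided.

**Theorem 5.1 (Re-Training Recovers All Meaningful Variables).** *Assume (1). For every initial model and every epoch*
$$E\ \ge\ k\,\Big(\frac{Cd}{B}\Big)^{\kappa\ell}\log\frac{2k}{\delta},$$
*with probability at least $1-\delta$, the agents of epoch $E$ invest in every meaningful feature, and*
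$$\min_{i\in S}|\hat\beta_E(i)|\ >\ 10\max_{j\notin S}|\hat\beta_E(j)|.$$

The key step is the following lemma. For comparison, a uniformly random set of $B$ features contains $\ell$ given ones with probability about $(B/d)^\ell$.

**Lemma 5.2 (Gaming Explores).** *There is a constant $C_0$ for which the following holds. Suppose the agents of an epoch play any profile, and let $A\subseteq S$ be a set of at most $\ell$ features that its support does not expose. Then the next epoch's agents invest in all of $A$ with probability at least*
$$q:=\Big(\frac{B}{C_0\,d}\Big)^{\kappa\ell}.$$

*Proof sketch for Lemma 5.2 and Theorem 5.1.* A weight attracts investment if it is about $\sqrt{2\log(d/B)}$ standard deviations from zero. The weights on $A$ are correlated through the label, possibly in a nearly singular way, so they need not be likely to deviate together in any prescribed direction. However, their covariance is the second-moment matrix of a random vector whose coordinates are all bounded away from zero. A trace identity then yields a direction in which all of them can deviate, at essentially the cost of independent deviations.

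For the theorem, consider the union of those $M\in\mathcal M$ in which agents currently invest in full. Its features expose one another, so by Theorem 4.1 it does not shrink. By Lemma 5.2 it grows with probability about $q$ per epoch, until it equals $S$. Appendix B has the details. ∎

**Corollary 5.3.** *Fix $\rho>0$, $0\le\nu<1/2$ and $a<b$, and let constants also depend on $\rho$ and $\nu$. Let the label be a Boolean function $g$ with $k\le c\log d$ meaningful variables, flipped with probability $\nu$. Let $B\ge\rho d$, with $d$ large, and let the $p_j$ be independent and uniform on $[a,b]$. For a suitable epoch size $n=2^{\Theta(k)}\log d$, the following hold with probability at least $0.99$.*

1. *After $2^{O(k)}\log d$ agents and time $2^{O(k)}d\log^2d$, the $k$ largest weights of Algorithm 1, in absolute value, are those of $S$.*
2. *Given $k$, one more epoch determines $g$ exactly. If the learner then posts $g$ as the score, every best response maximizes the agent's expected true label.*

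*If $g$ is a parity, this holds for every $p\in[a,b]^d$, including when $a=b$.*

*Proof.* The Fourier coefficients of $g$ are multiples of $2^{-k}$. So $\gamma\ge2^{-O(k)}$ with probability $0.999$ by Lemma 4.2, and always in the case of a parity. Apply Theorem 5.1, noting that each fit takes time $O(n^2d)$.

For the second part, each assignment $z$ to $S$ has probability at least $4^{-k}$ under any profile. Thus $g(z)\,y\,\mathbb 1\{x(S)=z\}$ has mean at least $(1-2\nu)4^{-k}$. By Hoeffding's inequality and a union bound, majority votes recover all $2^k$ values of $g$. When $g$ is posted, an agent's expected label is $1-2\nu$ times his expected score. ∎

**Remark 5.4.** The proofs use the fitting rule, and the bound $n\le d^{1/3}$, only to compare the weights with empirical covariances (Lemma A.1). If the learner posts these covariances directly, Theorem 5.1 holds with no upper limit on $n$.

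**Remark 5.5.** Theorem 5.1 determines the features in which agents invest, but not the directions. For a parity of even size, the linear dynamics can oscillate between two profiles that both lower the expected label. This is why Corollary 5.3 has a second step.

## 6 Lower Bounds in Terms of the Budget

Theorem 5.1 is fast only when $B$ is large. We now show that a more sophisticated learner faces the same restriction. Let $g:\{-1,1\}^k\to[-1,1]$ depend on all of its variables and have leap $\ell$. A *placement* of $g$ in dimension $d$ is a function $f(x)=g(x(\pi(1)),\dots,x(\pi(k)))$, where $\pi:[k]\to[d]$ is injective. An algorithm *locates* $g$ if it outputs $S$ with probability at least $2/3$ for every placement.

**Theorem 6.1 (Gaming Is Worth at Most a Factor $B$ in Dimension).** *Let $d>k$ and $B\ge1$. Suppose an algorithm locates $g$ in dimension $d$ in time $T$, using $N$ agents for whom it adaptively dictates any feasible investments. Then $g$ can be located from uniform, non-strategic examples in dimension $d'=k+\lfloor(d-k)/B\rfloor$, in expected time $T+O((3/2)^kNd)$.*

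In particular, if $B\le d^{1-\epsilon}$, then no learner locates noisy parities in time $2^{O(k)}\mathrm{poly}(d)$ unless this is possible without gaming.

The next bound is unconditional and allows more general agents. A *strategic statistical query* consists of a function $\phi(x,y)\in[-1,1]$ and a randomized rule that changes at most $B$ coordinates of a uniform feature vector. The answer is within $\tau\le1$ of the mean of $\phi$ on the modified features and their label. The rule may inspect the whole vector. It can therefore describe heterogeneous agents who see their own features and respond to any nonlinear score.

**Theorem 6.2 (The Exponent $\ell$ Is Necessary).** *Let $2k\le B\le d$. If an algorithm locates $g$ with $Q\ge1$ strategic statistical queries of tolerance $\tau$, whatever valid answers it receives, then*
$$\frac{Q}{\tau^2}\ \ge\ 2^{-k-2}\Big(\frac{d}{4eB\log(ed/B)}\Big)^{\ell}.$$

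For fixed $g$ and $\gamma$, Algorithm 1 takes time $\tilde O\big(d\,(d/B)^{\kappa\ell}\big)$, and $\kappa_0\to1$ as $b\to0$ and $b/a\to1$. Apart from the factor $d$ needed to read a feature vector, its exponent therefore approaches that of Theorem 6.2. Algorithm 1 itself relies on sampling noise, so it is not literally a statistical query algorithm. Theorem 6.1 does apply to it.

*Proof sketch.* For Theorem 6.1, hide the $d'$ coordinates at random positions. An investment then touches few of the non-meaningful ones, and rejection sampling simulates it. For Theorem 6.2, changing $B$ coordinates multiplies the probability of any point by at most $(ed/B)^B$. Hypercontractivity then limits the number of placements that one query can detect. Appendix C has the details. ∎

## 7 Conclusion

Strategic agents can perform a search that is believed to be intractable for a learner with passive data. Their spending on accidental weights tries out combinations of features, and linear re-training retains the combinations that matter. We assumed independent features, a common budget and cost vector, and a learner who discards old epochs. It remains open whether the same effect occurs with correlated proxies, with several cost types, or with a learner who pools all of her data.

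## Appendix A. Proofs for Section 4

### A.1 Preliminaries

Fix an epoch and condition on the past. The $n$ examples are then i.i.d., with a fixed profile $\Delta$. Bars denote averages over the epoch. Put
$$m=\mathbb E\,y=f(\Delta),\qquad v=\operatorname{Var}y=1-m^2,\qquad Z_j=\sum_{t\le n}(y_t-\bar y)\,x_t(j).$$
Since $f$ is multilinear and the features are independent,
$$\operatorname{Cov}(y,x(j))=(1-\Delta(j)^2)\,\partial_jf(\Delta).\tag{2}$$
This is zero if $j$ is not exposed, and is at least $3\gamma/4$ in absolute value if it is.

We also need
$$v\ge\gamma\,4^{-k}.\tag{3}$$
To see this, note that some $|\partial_if|$ is at least $\gamma$ at a point of $[-1,1]^d$, and hence at a vertex. So two values of $f$ on $\{-1,1\}^d$ differ by at least $2\gamma$. Every assignment to $S$ has probability at least $4^{-k}$, which gives $v\ge1-|m|\ge2\gamma4^{-k}$.

**Lemma A.1.** *Let $D=\sum_{j\notin S}(1-\Delta(j)^2)$. There are an absolute constant $C_1$ and an event $\mathcal G$ of probability at least $1-2e^{-n}$, determined by the non-meaningful features alone, on which*
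$$\big|(D+\lambda)\hat\beta(j)-Z_j\big|\le C_1\qquad\text{for all }j\in[d].$$

*Proof.* By (1), $k\le n\le d^{1/3}$, and $n$ exceeds any given constant. In particular $D\ge d/2$. Let $X$ be the $n\times d$ data matrix, $Y$ the vector of labels, and $\Pi$ the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^n$. Then
$$\hat\beta=X^\top\Pi\,(\Pi XX^\top\Pi+\lambda\Pi)^{+}\,\Pi Y.$$
Let $G$ have columns $G_j=X_j-\Delta(j)\mathbf 1$ for $j\notin S$, so that $\Pi XX^\top\Pi=\Pi(GG^\top+X_SX_S^\top)\Pi$. For a unit vector $u$,
$$u^\top GG^\top u-D=\sum_{j\notin S}\big((u^\top G_j)^2-\mathbb E(u^\top G_j)^2\big).$$
By Hoeffding's lemma, each $u^\top G_j$ is sub-Gaussian with variance proxy $1$. The summands are therefore independent, centered and uniformly sub-exponential. Apply Bernstein's inequality and a union bound over a $1/4$-net of size $9^n$ [24, Sections 2.8 and 4.4]. This gives $\|GG^\top-DI\|=O(\sqrt{dn})$ with probability at least $1-2e^{-n}$, and we call this event $\mathcal G$.

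Also $\|X_SX_S^\top\|\le kn\le\sqrt{dn}$. So on $\mathcal G$, the operator $\Pi XX^\top\Pi+\lambda\Pi$ acts on $\mathbf 1^\perp$ as $(D+\lambda)(I+F)$, with $\|F\|=O(\sqrt{n/d})\le1/2$. Hence $(D+\lambda)\hat\beta(j)=X_j^\top(I+F)^{-1}\Pi Y$. This differs from $X_j^\top\Pi Y=Z_j$ by at most
$$\sqrt n\cdot2\|F\|\cdot\sqrt n=O(n^{3/2}d^{-1/2})=O(1).\qquad∎$$

### A.2 Proof of Theorem 4.1

Let $\epsilon=\gamma a/(100b)$. By Hoeffding's inequality, the $2d+1$ epoch averages of $y$, $x(j)$ and $y\,x(j)$ are all within $\epsilon$ of their means, except with probability $(4d+2)e^{-n\epsilon^2/2}$. In that case each $Z_j/n$ is within $3\epsilon$ of (2).

By (1), $C_1/n\le\epsilon$. So if $\mathcal G$ also holds, then $(D+\lambda)|\hat\beta(j)|/n$ is at most $4\epsilon$ for unexposed $j$, and at least $3\gamma/4-4\epsilon\ge0.7\gamma$ for exposed $j$. Since $(10b/a)\cdot4\epsilon=0.4\gamma$, the stated inequality follows. The total failure probability is at most $8d\,e^{-n\epsilon^2/2}$.

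The exposed features then have strictly the largest values of $p_j|\hat\beta(j)|$. There are at most $k\le B$ of them, so agents invest in all of them. ∎

### A.3 Proof of Lemma 4.2

Let $w=b-a$. If $U$ is uniform on $[a,b]$, then $\mathbb E|U-u|^{-1/2}\le\sqrt{8/w}$ for every real $u$.

Let $P$ be a nonzero multilinear polynomial in at most $k$ of the $p_j$, whose nonzero coefficients have absolute value at least $\theta$. If $P$ is not constant, write $P=p_jP_1+P_0$, where $P_1\ne0$ and neither $P_1$ nor $P_0$ involves $p_j$. Conditioning on the other variables gives $\mathbb E|P|^{-1/2}\le\sqrt{8/w}\;\mathbb E|P_1|^{-1/2}$. By induction, $\mathbb E|P|^{-1/2}\le\theta^{-1/2}(8/w)^{k/2}$. Markov's inequality yields
$$\Pr\big[\,|P|<\theta\delta^2(w/288)^k\,\big]\le\delta\,6^{-k}.$$
Now take $s\in\{0,\pm1\}^S$ whose support exposes $i$. The function $p\mapsto\partial_if\big((s_jp_j)_{j\in S}\big)$ is such a polynomial. A union bound over the at most $k3^k\le6^k$ pairs $(i,s)$ finishes the proof. ∎

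## Appendix B. Proof of Theorem 5.1

### B.1 Preliminaries

Let $\xi\sim N(0,\Gamma)$ in $\mathbb R^r$, with $\Gamma$ invertible. We use three facts.

**(G1)** Šidák's inequality [22]: $\Pr[\,|\xi_i|\le u\text{ for all }i\,]\ge\prod_i\Pr[\,|\xi_i|\le u\,]$.

**(G2)** If $\Xi=-\Xi$, then $\Pr[\xi\in h+\Xi]\ge e^{-h^\top\Gamma^{-1}h/2}\Pr[\xi\in\Xi]$. Indeed, the left side equals $e^{-h^\top\Gamma^{-1}h/2}\,\mathbb E[\mathbb 1\{\xi\in\Xi\}\cosh(h^\top\Gamma^{-1}\xi)]$.

**(G3)** Bentkus's theorem [3]: if $w_1,\dots,w_{n'}$ are i.i.d. with mean $0$ and covariance $\Gamma$, then for every convex set $K$,
$$\Big|\Pr\Big[\tfrac1{\sqrt{n'}}\textstyle\sum_tw_t\in K\Big]-\Pr[\xi\in K]\Big|=O\Big(r^{1/4}\,\mathbb E\|\Gamma^{-1/2}w_1\|_2^3\big/\sqrt{n'}\Big),$$
with an absolute implied constant.

### B.2 Proof of Lemma 5.2

We keep the notation of Appendix A.1, and may assume $r=|A|\ge1$. Fix $\eta\in(0,1)$ with $(1+\eta)^9\kappa_0\le\kappa$. Set
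$$\alpha=\sqrt{2\log(16d/B)},\qquad V=\sum_t(y_t-\bar y)^2=n(1-\bar y^2).$$
By (1) and (3), $n/\alpha^2$ exceeds any fixed power of $2^k/v$, once the constant in (1) is large enough. Every requirement on $n$ below has this form. The constant $C_0$ will not depend on the constant in (1).

**Step 1: a sufficient event.** Let
$$\mathcal E=\Big\{V\le(1+\eta)^2nv,\ \text{ and }\ |Z_i|\ge\tfrac ba(1+\eta)^2\alpha\sqrt{nv}\ \text{ for all }i\in A\Big\}.$$
This event is determined by the labels and the meaningful features. Condition on these, and suppose $\mathcal E$ holds. The non-meaningful features are independent of the conditioning.

For $j\notin S$ we have $Z_j=\sum_t(y_t-\bar y)(x_t(j)-\Delta(j))$, so Hoeffding's inequality gives
$$\Pr\big[\,|Z_j|\ge(1+\eta)\alpha\sqrt{nv}\,\big]\le2e^{-\alpha^2/2}=\frac{B}{8d}.$$
By Markov's inequality, with probability at least $3/4$, fewer than $B/2$ non-meaningful features reach this level. With probability at least $1/2$, both this and $\mathcal G$ hold. In that case Lemma A.1 shows that all but fewer than $B/2+k\le B$ features satisfy
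$$(D+\lambda)\,p_j|\hat\beta(j)|<b(1+\eta)\alpha\sqrt{nv}+bC_1,$$
while every $i\in A$ satisfies
$$(D+\lambda)\,p_i|\hat\beta(i)|\ge b(1+\eta)^2\alpha\sqrt{nv}-bC_1.$$
As $\eta\alpha\sqrt{nv}\ge2C_1$, agents then invest in all of $A$, however ties are broken. It therefore suffices to prove $\Pr[\mathcal E]\ge2q$.

**Step 2: a direction in which all of $A$ can deviate.** For one example, define vectors in $\mathbb R^r$ by
$$z=(x(i)-\Delta(i))_{i\in A},\qquad w=\frac{(y-m)\,z}{\sqrt v}.$$
No feature of $A$ is exposed, so $\mathbb Ew=0$ by (2). Let $\tilde{\mathbb E}$ denote expectation after reweighting by the probability density $(y-m)^2/v$. The covariance of $w$ is then
$$\Gamma=\tilde{\mathbb E}[zz^\top].$$
We always have $1-b\le|z(i)|\le3/2$, so $\Gamma_{ii}\le9/4$. Moreover $(y-m)^2\ge(1-|m|)^2\ge v^2/4$ and $\mathbb E[zz^\top]\succeq\frac34I$, so $\Gamma\succeq\frac{3v}{16}I$. Together with $\|w\|_2\le3\sqrt{r/v}$, this gives
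$$\|\Gamma^{-1/2}w\|_2\le7\sqrt r/v.\tag{4}$$

Now $\tilde{\mathbb E}[z^\top\Gamma^{-1}z]=\operatorname{tr}(\Gamma^{-1}\Gamma)=r$. Hence some possible value $z_0$ of $z$ satisfies
$$z_0^\top\Gamma^{-1}z_0\le r,\qquad|z_0(i)|\ge1-b\ \text{ for all }i\in A.$$
Choose a constant $\zeta\ge1$ with $(1+\eta)\zeta^2-(\zeta+\frac32)^2\ge4\log2$, and define
$$K=\{u:\ \operatorname{sgn}(z_0(i))\,u(i)\ge\zeta\text{ for all }i\in A\},\qquad\omega=\exp\Big(-\frac{(1+\eta)\,r\zeta^2}{2(1-b)^2}\Big).$$
The convex set $K$ contains $h+[-\frac32,\frac32]^r$, where $h=z_0(\zeta+\frac32)/(1-b)$. By (G1) and (G2),
$$\Pr[\xi\in K]\ge2^{-r}\exp\Big(-\frac{r(\zeta+3/2)^2}{2(1-b)^2}\Big)\ge2\omega.\tag{5}$$

**Step 3: splitting the epoch into blocks.** The probability we want can be far smaller than the error in (G3), so we apply (G3) to blocks separately. Let
$$\alpha'=\tfrac ba(1+\eta)^3\alpha,\qquad N=\big\lceil(1+\eta)^2\alpha'^2/\zeta^2\big\rceil=O(\alpha^2).$$
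Split the epoch into $N$ blocks, each of size at least $\lfloor n/N\rfloor\ge n/((1+\eta)^2N)$.

By (4), the error in (G3) for one block is $O(k^2v^{-3}\sqrt{N/n})$. This is at most $\omega$, because $\omega\ge e^{-O(k)}$. By (5), the normalized sum of the $w_t$ over a block therefore lies in $K$ with probability at least $\omega$.

The blocks are independent, so with probability at least $\omega^N$ this happens for all of them. In that case $W=\sum_{t\le n}w_t$ satisfies
$$|W(i)|\ge N\zeta\sqrt{\frac{n}{(1+\eta)^2N}}\ge\alpha'\sqrt n\qquad\text{for all }i\in A.\tag{6}$$
Moreover,
$$\omega^N\ge\omega\exp\Big(-\frac{(1+\eta)^3r\alpha'^2}{2(1-b)^2}\Big)=\omega\Big(\frac{B}{16d}\Big)^{(1+\eta)^9\kappa_0r}\ge3q$$
for a suitable constant $C_0$, since $\omega\ge e^{-O(r)}$ and $r\le\ell$.

**Step 4: empirical centering.** We have the identity
$$Z_i=\sqrt v\,W(i)-n(\bar y-m)(\bar x(i)-\Delta(i)).$$
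Let $u=\log(2(k+1)/q)=O(k\alpha^2)$. By Hoeffding's inequality, except with probability $q$, the averages $\bar y$ and $\bar x(i)$ for $i\in A$ are all within $\sqrt{2u/n}$ of their means. If this and (6) both hold, then
$$V/n\le v+2\sqrt{2u/n},\qquad|Z_i|\ge\alpha'\sqrt{nv}-2u\quad\text{for all }i\in A.$$
Our lower bound on $n$ gives $2\sqrt{2u/n}\le\eta v$ and $2u\le\eta\alpha\sqrt{nv}$, so $\mathcal E$ holds. Hence $\Pr[\mathcal E]\ge3q-q=2q$. ∎

### B.3 Main proof

Let $R_e$ be the set of features in which the agents of epoch $e$ invest, and let
$$J_e=\bigcup\{M\in\mathcal M:\ M\subseteq R_e\}.$$
Every feature of $J_e$ is exposed by $R_e$. Call epoch $e$ *regular* if the event of Theorem 4.1 holds for it. In a regular epoch $J_e\subseteq R_{e+1}$, and hence $J_e\subseteq J_{e+1}$.

Suppose $J_e\neq S$. By the definition of the leap, there is $M_e\in\mathcal M$ with $1\le|M_e\setminus J_e|\le\ell$. Let $A_e$ be the set of features of $M_e$ that $R_e$ does not expose. Then $A_e\subseteq M_e\setminus J_e$, so $|A_e|\le\ell$.

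Call epoch $e$ *lucky* if $J_e=S$ or $A_e\subseteq R_{e+1}$. By Lemma 5.2, each epoch is lucky with probability at least $q$, conditionally on the past. If an epoch with $J_e\ne S$ is both regular and lucky, then $M_e\subseteq R_{e+1}$, and so $J_{e+1}\supsetneq J_e$.

Let $L=\lceil q^{-1}\log(2k/\delta)\rceil$. For $C\ge3C_0$, the hypothesis on $E$ gives $E\ge kL+1$. Divide the $kL$ epochs preceding epoch $E$ into $k$ runs of length $L$. There are two ways to fail.

* Some run contains no lucky epoch. This has probability at most $k(1-q)^L\le\delta/2$.
* One of the epochs $E-kL,\dots,E$ is not regular. This has probability at most $(kL+1)\,8d\,e^{-c\gamma^2n}$. Since $\log(kL+1)=O(k\log(d/\delta))$, this is at most $\delta/2$ by (1).

If neither occurs, then $J_e$ never shrinks over these epochs, and it grows in every run until it equals $S$. Thus $J_E=S$. So $S\subseteq R_E$, and the features exposed in epoch $E$ are exactly those of $S$. Since epoch $E$ is regular, the stated separation of weights follows. ∎

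## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 6.1

We count a biased coin toss as one step. Let $S'\subseteq[d']$ be the unknown meaningful set of the non-strategic instance. Draw a uniformly random injection $\sigma:[d']\to[d]$, and run the given algorithm.

When it requests an agent with investment $\Delta$, draw uniform examples $(x',y)$ until one is accepted. Accept each with probability
$$\prod_{i\le d'}\frac{1+\Delta(\sigma(i))\,x'(i)}{1+|\Delta(\sigma(i))|}.$$
The accepted $x'$ has independent coordinates with means $\Delta(\sigma(i))$, and the law of $y$ given $x'$ is unchanged. Put $x(\sigma(i))=x'(i)$, and draw the other coordinates independently with means $\Delta(j)$.

This is an exact simulation of a placement of $g$ on $\sigma(S')$. So the preimage under $\sigma$ of the algorithm's output equals $S'$ with probability at least $2/3$.

It remains to bound the time. Given $\sigma$ and $\Delta$, a request uses $\prod_{i\le d'}(1+|\Delta(\sigma(i))|)$ draws in expectation. The factors with $i\in S'$ contribute at most $(3/2)^k$.

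Because the simulation is exact, the law of the algorithm's transcript depends on $\sigma$ only through its restriction to $S'$. Given this restriction and the transcript, $\sigma([d']\setminus S')$ is therefore a uniform $(d'-k)$-subset of the other $d-k$ coordinates. Feasibility gives $\|\Delta\|_1\le B/2$. By Maclaurin's inequality for elementary symmetric means, the product of the remaining factors has expectation at most
$$\Big(1+\frac{B}{2(d-k)}\Big)^{d'-k}\le\sqrt e.$$
Each draw takes time $O(d)$, which gives the stated bound. ∎

### C.2 Proof of Theorem 6.2

Let $H=B\log(ed/B)\ge2k$. We may assume $4eH\le d$, since otherwise the claimed bound is less than $1$. Norms and Fourier coefficients are taken under the uniform distribution.

Hypercontractivity [19, Chapter 9] states that $\sum_U\epsilon^{|U|}\hat\psi(U)^2\le\|\psi\|_{1+\epsilon}^2$ for $0\le\epsilon\le1$. If $\|\psi\|_1\le1$ and $\|\psi\|_\infty\le e^H$, the right side is at most $e^{2H\epsilon}$. Taking $\epsilon=r/(2H)$ gives the standard level-$r$ inequality
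$$\sum_{|U|=r}\hat\psi(U)^2\le(2eH/r)^r\qquad(1\le r\le k).\tag{7}$$

Let $J\subsetneq[k]$ attain the maximum in the definition of the leap of $g$. Draw the placement $\pi$ uniformly at random, and condition on its restriction to $J$ and on the algorithm's coins. Define
$$f_0=\sum_{M\subseteq J}\hat g(M)\,x^{\pi(M)}.$$
This is a conditional expectation of $f$, so it takes values in $[-1,1]$. Run the algorithm with the exact answers for $f_0$. Its queries and its output are then fixed, independently of the rest of $\pi$.

Consider one of these queries, and write $\phi(x,y)=\phi_0(x)+y\,\phi_1(x)$ with $|\phi_1|\le1$. Let $\mu$ be the density of the modified features with respect to the uniform distribution. A point can be reached only from its Hamming ball of radius $B$, so $\mu\le(ed/B)^B=e^H$. Hence $\psi=\mu\phi_1$ satisfies the hypotheses of (7), and so does its product with any monomial.

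The true answer for $f$ differs from the answer for $f_0$ by
$$\Lambda=\sum_{M\not\subseteq J}\hat g(M)\,\hat\psi(\pi(M)).$$
By Cauchy–Schwarz and Parseval, $\Lambda^2\le\sum_M\hat\psi(\pi(M))^2$, where the sum runs over the sets $M\not\subseteq J$ with $\hat g(M)\ne0$.

For such a set, $r=|M\setminus J|\ge\ell$, and $\pi(M\setminus J)$ is uniform among $\binom{d-|J|}{r}\ge(d/(2r))^r$ sets. Applying (7) to $\psi\,x^{\pi(M\cap J)}$ gives
$$\mathbb E\,\hat\psi(\pi(M))^2\le(4eH/d)^r\le(4eH/d)^\ell.$$
By Markov's inequality and a union bound, the answers for $f_0$ are all valid for $f$, except with probability at most $Q\tau^{-2}2^k(4eH/d)^\ell$.

Let the oracle give the answer for $f_0$ whenever it is valid, and the true answer otherwise. If all the answers for $f_0$ are valid, the algorithm returns its fixed output. That output equals $\pi([k])$ with probability at most $1/\binom{d-|J|}{k-|J|}\le1/3$. A success probability of $2/3$ therefore requires
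$$Q\,\tau^{-2}\,2^k(4eH/d)^\ell\ge1/3,$$
which implies the theorem. ∎
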